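# Limits of estimation and bootstrap testing for PKBD mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mixtures of Poisson kernel-based distributions (PKBD) on the unit sphere of $\mathbb R^d$, with $d$ fixed and concentrations bounded away from 1. The kernel is harmonic in its parameter, so the usual strong identifiability conditions fail. We show that the minimax Wasserstein rate for a fixed number $k\ge2$ of components is nevertheless $n^{-1/(4k-2)}$, but that uniformly consistent estimation of the mixing distribution ends when $k$ reaches a power of $\log n$. With a common unknown concentration, it is possible exactly when $k=o((\log n)^{d-1})$. With free concentrations, $k=o(\log n)$ is sufficient, and on the circle it is also necessary. We further construct mixtures with $O((\log n)^{(3d+1)/4})$ components that are asymptotically indistinguishable although their mixing distributions stay apart. For $d\ge6$ this is fewer components than spherical designs require. Finally, for null components below the concentration bound and levels below $1/2$, we prove that the parametric bootstrap likelihood ratio test is asymptotically exact against any fixed larger number of components. It remains so against unrestricted mixtures, where the statistic diverges and the fitted mixing distribution is inconsistent.

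**Keywords and phrases:** PKBD distribution, finite mixtures, minimax estimation, parametric bootstrap, likelihood ratio test, spherical designs.

**Contents**

1. Introduction
2. PKBD mixtures
3. Estimating with harmonic moments
4. Imitating with spherical designs
5. Imitating with orthogonal grids
6. Testing with the parametric bootstrap
7. Conclusions

Appendix A: Proofs

## 1. Introduction

Mixture models are a standard way to cluster directional data. The fitted components are read as groups, each with a size, a direction and a concentration. This reading presupposes that the data determine the components, and that their number can be tested.

Golzy and Markatou (2020) proposed mixtures of Poisson kernel-based distributions (PKBD) for this purpose and studied their identifiability. Software is described by Sablica, Hornik and Grün (2025). Sablica, Hornik and Leydold (2023) developed efficient generators for the PKBD, and Sablica and Hornik (2026) gave one without rejection. A main motivation for these generators is the parametric bootstrap, used to measure parameter uncertainty and to calibrate the test of McLachlan (1987) for the number of components. Simulation is thus no longer an obstacle. To our knowledge, however, it is not known how accurately the components can be estimated or whether the test holds its level.

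The standard theory does not answer these questions. The minimax rate $n^{-1/(4k-2)}$ for $k$ components was obtained by Heinrich and Kahn (2018) under linear independence of the parameter derivatives of the kernel. Wu and Yang (2020) and Doss et al. (2023) treat normal location mixtures by moment methods. The PKBD violates this independence at second order, because it solves the Laplace equation in its parameter. Ho and Nguyen (2016) showed that such equations can change convergence rates drastically. General limit laws for the likelihood ratio are due to Dacunha-Castelle and Gassiat (1999) and Liu and Shao (2003). The closest bootstrap results known to us concern homogeneity tests (Gu, Koenker and Volgushev, 2018) and one additional normal component (Kasahara and Shimotsu, 2019).

In this paper the dimension $d$ is fixed and the concentrations are bounded away from 1. We first prove a moment inequality that gives the minimax rate for each $k\ge2$, and uniform consistency for $k=o(\log n)$. We then show that uniform consistency fails at a power of $\log n$. The threshold is $(\log n)^{d-1}$ for a common concentration, and $\log n$ for free concentrations on the circle. A count of parameters suggests the exponent $d-1$ for free concentrations too. We disprove this for every $d\ge6$, by a construction with exponent at most $(3d+1)/4$. The exact exponent for free concentrations and $d\ge3$ is left open.

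Lastly, we justify the bootstrap test at levels below $1/2$, when the null components lie strictly below the concentration bound. It is asymptotically exact against a fixed, slowly growing or unlimited number of components. A small modification keeps the asymptotic level for every sequence of alternative orders.

The proofs are collected in Appendix A.

## 2. PKBD mixtures

Let $d\ge2$, and let $\upsilon_d$ be the uniform distribution on $\mathbb S^{d-1}$. We combine the concentration $\rho$ and the direction $\mu$ into $z=\rho\mu$. The PKBD density with respect to $\upsilon_d$ is then

$$f(x|z)=\frac{1-\|z\|^2}{\|x-z\|^d},\qquad x\in\mathbb S^{d-1},\quad \|z\|<1 .$$

Fix $0<\bar\rho<1$ and put $B=\{z:\|z\|\le\bar\rho\}$. On $\mathbb S^{d-1}\times B$ the kernel is bounded above and away from zero. For a signed measure $\nu$ on $B$, write $f_\nu=\int f(\cdot|z)\,d\nu(z)$. We use three classes of mixing distributions:

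- $\mathcal G_\infty$ contains all probability measures on $B$.
- $\mathcal G_k$ contains those with at most $k$ support points.
- $\mathcal G_k^=$ contains the members of $\mathcal G_k$ whose atoms all have the same, unspecified, norm.

With $W_1$ the Wasserstein distance of order one, the minimax risk for $n$ independent observations from $f_G$ is

$$\mathcal E_n(\mathcal G)=\inf_{\hat G}\sup_{G\in\mathcal G}E_G\,W_1(\hat G,G).$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $\bar\rho$. Function norms $\|\cdot\|_2$ refer to $\upsilon_d$.

We recall some facts on spherical harmonics (Axler, Bourdon and Ramey, 2001, Chapter 5). Every polynomial of degree at most $t$ agrees on the sphere with a harmonic polynomial of degree at most $t$. These restrictions form a space of dimension

$$D_t\sim\frac{2t^{d-1}}{(d-1)!},$$

on which $\|g\|_\infty\le\sqrt{D_t}\,\|g\|_2$. Let $\Pi_t$ be the orthogonal projection onto this space. Poisson's formula gives

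$$\int h f_\nu\,d\upsilon_d=\int h\,d\nu\qquad\text{for every harmonic polynomial }h. \tag{1}$$

We call these integrals the *harmonic moments* of $\nu$. The degree $j$ part of $f(\cdot|z)$ is bounded by $C(j+1)^{d-2}\|z\|^j$. Hence, if $\nu$ is supported in $\{\|z\|\le r\}$ with $r\le\bar\rho$,

$$\|f_\nu-\Pi_tf_\nu\|_\infty\le C\|\nu\|_{\rm TV}(t+1)^{d-2}r^{t+1}. \tag{2}$$

Thus a sample of size $n$ is informative only about harmonic moments of degree $O(\log n)$. To turn this into lower bounds we use Le Cam's two-point argument and Pinsker's inequality. For $G,H\in\mathcal G$ they give

$$\mathcal E_n(\mathcal G)\ge\tfrac12W_1(G,H)\left(1-C\sqrt n\,\|f_G-f_H\|_2\right). \tag{3}$$

## 3. Estimating with harmonic moments

If $a$ and $b$ are orthonormal, all powers of $a'z+ib'z$ are harmonic. By (1), the complex moments of every planar projection of $G$ can therefore be estimated without bias. Such moments are used to locate point sources by El Badia and Ha-Duong (2000), with Hölder stability estimates in El Badia and El Hajj (2012). Hundrieser et al. (2025) use them to deconvolve equally weighted atoms. The following inequality needs neither separated atoms nor a lower bound on the weights, and its constant does not depend on $k$.

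**Theorem 1.** *Let $k\ge2$, $G,H\in\mathcal G_k$ and $\delta=\|\Pi_{2k-1}(f_G-f_H)\|_2^{1/(2k-1)}$. If $d=2$, then $W_1(G,H)\le C\delta$. For every $d$,*

$$W_1(G,H)\le C\min\left\{k^2\delta,\ \delta^{1/(d+2)}\right\}.$$

A minimum distance estimator converts this into a risk bound. Collinear atoms give the lower bound.

**Theorem 2.** *For all $k\ge2$ and $n\ge1$, with $\delta_{n,k}=n^{-1/(4k-2)}$,*

$$c\,k^{-1}\delta_{n,k}\le\mathcal E_n(\mathcal G_k)\le C\min\left\{k^2\delta_{n,k},\ \delta_{n,k}^{1/(d+2)}\right\}.$$

For fixed $k$, the failure of strong identifiability therefore leaves the minimax exponent unchanged. Its effect appears when $k$ grows.

## 4. Imitating with spherical designs

Suppose that $G$ has compact support in $\{\|z\|<r\}$, with $r\le\bar\rho$. Let $G^{(r)}$ be the law of $rU$, where $U$ has density $\int f(\cdot|z/r)\,dG(z)$. This is the balayage of $G$ onto the sphere of radius $r$. It has the same harmonic moments as $G$, and hence the same mixture density. In particular, $G$ is not identifiable within $\mathcal G_\infty$.

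Discretizing $G^{(r)}$ produces a finite mixture that imitates $f_G$.

**Proposition 1.** *For $G$ and $r$ as above and every $t$, there is a probability measure $H$ with at most $D_t$ atoms, all of norm $r$, such that $\Pi_tf_H=\Pi_tf_G$.*

When $G$ is the point mass at the origin, $H$ is a weighted spherical design. Korevaar and Meyers (1993) study the corresponding electrostatic problem. A one-dimensional relative is the imitation of a normal law by a mixture based on Gauss quadrature (Wu and Verdú, 2010). The next bound adapts the counting argument of Delsarte, Goethals and Seidel (1977).

**Proposition 2.** *Let $0<r\le\bar\rho$ and $0\le\theta<1$. Suppose that $G\in\mathcal G_\infty$ is supported in $\{\|z\|\le\theta r\}$, and that $H\in\mathcal G_\infty$ is supported on fewer than $D_m$ points of norm $r$. Then*

$$\|f_G-f_H\|_2\ge\frac{(1-\theta)\,r^{2m}}{2^{d-1}\sqrt{D_m}} .$$

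Together the two propositions determine the threshold for a common concentration.

**Theorem 3.** *For any sequence $k_n$ of positive integers, $\mathcal E_n(\mathcal G^=_{k_n})\to0$ if and only if $k_n=o((\log n)^{d-1})$.*

## 5. Imitating with orthogonal grids

Matching all harmonic moments up to degree $t$ imposes about $t^{d-1}$ equations. One might expect that two mixing distributions a fixed distance apart need this many atoms to satisfy them. Free concentrations allow fewer. Put

$$\gamma_d=\lceil d/2\rceil+\tfrac12\lfloor d/2\rfloor=\begin{cases}3d/4,&d\text{ even},\\(3d+1)/4,&d\text{ odd}.\end{cases}$$

**Theorem 4.** *For every sufficiently large $t$ there are probability measures $G$ and $H$ on the closed unit ball, each with at most $Ct^{\gamma_d}$ atoms, whose harmonic moments agree up to degree $t$ and for which*

$$\int\|z\|^2\,dG-\int\|z\|^2\,dH\ge c .$$

*The constants depend only on $d$.*

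The construction splits $\mathbb R^d$ into two orthogonal subspaces of nearly equal dimension, with Laplacians $\Delta_1$ and $\Delta_2$. For any odd power series $F$, the operator $F(\Delta_1)+F(\Delta_2)$ annihilates harmonic polynomials. We average it over a grid of spacing $t^{-1/2}$. Each of its two terms is then represented by a measure on parallel affine subspaces.

The difficulty is to keep the total variation of these measures bounded, since otherwise $G$ and $H$ could approach each other after normalization. We do this by taking $F(\Delta)$ to be an average of short-time Schrödinger propagators, with double zeros at the aliasing frequencies of the grid.

**Theorem 5.** *For any sequence $k_n$ of positive integers, $\mathcal E_n(\mathcal G_{k_n})\to0$ holds if $k_n=o(\log n)$, and only if*

$$k_n=o\left((\log n)^{\min\{d-1,\gamma_d\}}\right).$$

The two conditions coincide for $d=2$, that is, for wrapped Cauchy mixtures. For $d\ge6$ we have $\gamma_d<d-1$. There is then a range of $k_n$ in which uniformly consistent estimation is possible with a common concentration and impossible with free ones. The pairs that cause the failure differ even in their mean squared concentration.

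## 6. Testing with the parametric bootstrap

Let $\ell_n(G)=\sum_{i=1}^n\log f_G(X_i)$. To test $k_0$ components against $k\in\{k_0+1,\dots,\infty\}$, use

$$\Lambda_n(k)=2\Big(\max_{\mathcal G_k}\ell_n-\max_{\mathcal G_{k_0}}\ell_n\Big).$$

Algorithm 1 is the procedure of McLachlan (1987) when $k^*=k$. We analyze its ideal form, with global maxima and the exact bootstrap quantile.

---

**Algorithm 1** Bootstrap test of $k_0$ against $k$ components at level $\alpha$

1. $\hat G_0\leftarrow$ a maximizer of $\ell_n$ over $\mathcal G_{k_0}$
2. $q\leftarrow$ the $(1-\alpha)$-quantile of $\Lambda_n(k^*)$ for $n$ draws from $f_{\hat G_0}$  ▷ using any exact PKBD generator
3. **reject** if $\Lambda_n(k)>q$

---

**Theorem 6.** *Let the data come from $f_{G_0}$, where $G_0\in\mathcal G_{k_0}$ has exactly $k_0$ atoms, all of norm less than $\bar\rho$. Let $0<\alpha<1/2$, and let $k=k_n>k_0$. With $k^*=k$, the rejection probability of Algorithm 1 tends to $\alpha$ in each of the following cases, for suitable constants $c$ and $C$:*

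1. *$k_0=1$, and $k_n$ is arbitrary;*
2. *$k_n\le c\log n/\log\log n$, which includes every fixed $k$;*
3. *$k_n\ge C(\log n)^{d-1}$, which includes $k=\infty$.*

*With $k^*=k+2k_0$, the limit superior of the rejection probability is at most $\alpha$ for every $k_0$ and every sequence $k_n$.*

The proof does not use a limit law for $\Lambda_n(k)$. It shows that the alternative model is nearly invariant under local shifts of the null parameter, in the spirit of Beran (1997). Indeed, the statistic need not converge.

**Theorem 7.** *Let $G_0$ be as in Theorem 6, let $\hat G$ maximize $\ell_n$ over $\mathcal G_\infty$, and put*

$$N_n=\frac{2}{(d-1)!}\left(\frac{\log n}{2\log(1/\bar\rho)}\right)^{d-1}.$$

*Then the following holds:*

1. *$\Lambda_n(\infty)/N_n\to1$ in probability.*
2. *$\hat G$ is supported on $\{\|z\|=\bar\rho\}$, and $W_1(\hat G,G_0^{(\bar\rho)})\to0$ in probability.*
3. *For every $\eta>0$, with probability tending to one, $\hat G$ has at least $(1-\eta)2^{1-d}N_n$ support points.*

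Even for data from a single PKBD, the unrestricted fit thus reports a growing number of clusters, all of maximal concentration. The bootstrap test still holds its level. The divergence contrasts with normal location and Poisson mixtures on bounded parameter sets, where the nonparametric likelihood ratio converges under a finitely supported truth (Zhang and Volgushev, 2025).

## 7. Conclusions

We analyzed estimation and testing for PKBD mixtures in fixed dimension, with concentrations bounded away from 1. A fixed number of components can be estimated at the classical minimax rate (Theorem 2). The number of components that can be estimated uniformly consistently grows only as a power of $\log n$. We found this power for a common concentration (Theorem 3) and on the circle (Theorem 5).

For free concentrations and $d\ge3$, our sufficient and necessary exponents are $1$ and $\min\{d-1,\gamma_d\}$. Theorem 4 shows that counting equations gives the wrong answer for $d\ge6$, but we have not closed the gap.

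Theorem 6 justifies the bootstrap test for which PKBD generators were proposed. When $k_0\ge2$ and $k_n$ lies between its cases 2 and 3, we have proved only that the modified test is asymptotically conservative.

## Appendix A: Proofs

*Proof of Theorem 1.* Put $K=2k$ and $\varepsilon=\delta^{K-1}$. For orthonormal $a,b$ let $\zeta(z)=a'z+ib'z$, and let $\sigma$ be the image of $G-H$ under $\zeta$. Since $\zeta^j$ is harmonic and bounded by 1 on the sphere, (1) gives

$$\Big|\int w^j\,d\sigma(w)\Big|\le\varepsilon,\qquad 0\le j\le K-1 .$$

Let $Q$ be a monic polynomial of degree $K$ whose zeros lie in the unit disc and include the support of $\sigma$. The Cauchy transform $\mathcal C(u)=\int(u-w)^{-1}d\sigma(w)$ satisfies

$$Q(u)\,\mathcal C(u)=\int\frac{Q(u)-Q(w)}{u-w}\,d\sigma(w).$$

The integrand is a polynomial in $w$ of degree $K-1$. For $|u|\le2$ the absolute values of its coefficients sum to at most $4^K$. Hence $|Q\,\mathcal C|\le4^K\varepsilon$ there.

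By Pólya's inequality, the set $E_r=\{|Q|\le r^K\}$ has area at most $\pi r^2$ (Ransford, 1995, Chapter 5). The integral of $|u-w|^{-1}$ over a set of this area is at most $2\pi r$, so $\int_{E_r}|\mathcal C|\le4\pi r$. Since $K\ge4$, we also have

$$\int_{\mathbb C\setminus E_r}\frac1{|Q|}\le\int_r^\infty Ks^{-K-1}\pi s^2\,ds\le2\pi r^{2-K}.$$

Choose $r^{K-1}=4^K\varepsilon$, or let $r\to0$ if $\varepsilon=0$. This gives $\int_{|u|\le2}|\mathcal C|\le C\delta$.

A 1-Lipschitz function $\varphi$ on the unit disc with $\varphi(0)=0$ has a 3-Lipschitz extension supported in $\{|u|\le2\}$. The Cauchy–Pompeiu formula yields

$$\Big|\int\varphi\,d\sigma\Big|=\frac1\pi\Big|\int\bar\partial\varphi\;\mathcal C\Big|\le C\delta .$$

As $\sigma$ has total mass zero, this proves the claim for $d=2$. In general it shows that the projections of $G$ and $H$ onto any line are within $C\delta$ in $W_1$.

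We obtain the factor $k^2$ as in Doss et al. (2023). By a union bound over random directions, some unit vector $a$ satisfies $|a'(y-z)|\ge ck^{-2}\|y-z\|$ for all atoms $y$ of $G$ and $z$ of $H$. Lifting an optimal coupling of the projections gives $W_1(G,H)\le Ck^2\delta$.

For the other bound, the Fourier transform of $G-H$ at $\omega$ is at most $C\|\omega\|\delta$ in modulus. Convolve both measures with a fixed smooth probability density, rescaled to have support in the ball of radius $\eta\le1$. By Fourier inversion the resulting densities differ by at most $C\delta\eta^{-d-1}$. Thus $W_1(G,H)\le2\eta+C\delta\eta^{-d-1}$. Take $\eta=\delta^{1/(d+2)}$ if $\delta\le1$; otherwise the bound is trivial. □

*Proof of Theorem 2.* Let $g_1,\dots,g_{D_t}$ be an orthonormal basis of the range of $\Pi_t$, and put $\hat f_t=n^{-1}\sum_{i,j}g_j(X_i)g_j$. Since $\sum_jg_j^2=D_t$, we have $E\|\hat f_t-\Pi_tf_G\|_2^2\le D_t/n$. If $\hat G$ minimizes $\|\Pi_tf_H-\hat f_t\|_2$ over a weakly compact class containing $G$, then

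$$E\|\Pi_t(f_{\hat G}-f_G)\|_2\le2\sqrt{D_t/n}. \tag{4}$$

Take $t=2k-1$. Theorem 1 and Jensen's inequality give the upper bound, because $D_{2k-1}^{1/(4k-2)}\le C$.

For the lower bound, fix a unit vector $e$ and $0<r\le\bar\rho$. Give the points $jre/(2k-1)$, $0\le j\le2k-1$, the weights $2^{2-2k}\binom{2k-1}{j}$. Let $G$ consist of the even $j$ and $H$ of the odd $j$. Both belong to $\mathcal G_k$, and $W_1(G,H)\ge r/(2k-1)$.

The measure $G-H$ is a finite difference of order $2k-1$, so it annihilates polynomials of degree at most $2k-2$. By (1) and (2), $\|f_G-f_H\|_2\le Ck^{d-2}r^{2k-1}$. Apply (3) with $r=c\,\delta_{n,k}$ and $c$ small. □

*Proof of Proposition 1.* The nonconstant harmonic moments of $G^{(r)}$ up to degree $t$ form a vector in $\mathbb R^{D_t-1}$. It lies in the convex hull of the moment vectors of point masses on the sphere of radius $r$. Carathéodory's theorem represents it with at most $D_t$ of them, and (1) completes the proof. □

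*Proof of Proposition 2.* There is a polynomial $g$ of degree at most $m$ with $\|g\|_2=1$ that vanishes at $z/r$ for all atoms $z$ of $H$. On the unit sphere write $g^2=\sum_{j\le2m}h_j$, with $h_j$ homogeneous and harmonic of degree $j$. Put $h=\sum_jr^{-j}h_j$.

On the sphere of radius $r$ we have $h(z)=g(z/r)^2$. Thus $h$ is nonnegative there, has mean 1, and satisfies $\int h\,dH=0$. Poisson's formula gives $h\ge(1-\theta)2^{1-d}$ on the support of $G$. Finally,

$$\|h\|_2\le r^{-2m}\|g^2\|_2\le r^{-2m}\sqrt{D_m}.$$

Apply (1) to $G-H$ and use the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.* Suppose that $k_n/(\log n)^{d-1}$ is bounded away from zero along a subsequence. For small $\eta>0$, the degree $t=\lfloor\eta\log n\rfloor$ then eventually satisfies $D_t\le k_n$ along it. Let $r=\min\{\bar\rho,e^{-1/\eta}\}$, let $G$ be the point mass at the origin, and take $H$ from Proposition 1. Then $W_1(G,H)=r$, while $\sqrt n\|f_G-f_H\|_2\to0$ by (2). By (3) the risk does not tend to zero.

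Now let $k_n=o((\log n)^{d-1})$. Use the estimator in (4) over $\mathcal G^=_{k_n}$, with $t$ a large multiple of $\log n$. By (2), $\|f_{\hat G}-f_G\|_2\le n^{-1/3}$ with probability tending to one, uniformly in $G$. It suffices to show that $W_1(G_n,H_n)\to0$ whenever $G_n,H_n\in\mathcal G^=_{k_n}$ and $\|f_{G_n}-f_{H_n}\|_2\le n^{-1/3}$.

Pass to a subsequence along which both measures converge weakly, with limiting radii $r_G\le r_H$. If $r_G<r_H$, apply Proposition 2 with the smallest $m$ for which $D_m>k_n$. As $m=o(\log n)$, it gives $\|f_{G_n}-f_{H_n}\|_2\ge n^{-o(1)}$, a contradiction.

So both limits live on one sphere, possibly of radius zero, and have the same harmonic moments. Harmonic polynomials are dense in the continuous functions on that sphere. Hence the limits coincide. □

*Proof of Theorem 4.* Let $\varphi$ be the convolution of two uniform densities on $[-1/(4\pi),1/(4\pi)]$ with a smooth even probability density supported in $[-1/2,1/2]$. Then $\varphi$ is smooth and supported in $[-1,1]$. The function $\chi(y)=\int e^{isy}\varphi(s)\,ds$ is a real even Schwartz function with $\chi(0)=1$. It vanishes together with its derivative at all nonzero multiples of $4\pi^2$. Put

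$$F(y)=y\,\chi(y/t)=it\int e^{isy/t}\varphi'(s)\,ds . \tag{5}$$

This is an odd entire function with real coefficients, so $F(\Delta)$ acts on polynomials as a finite sum.

For $1\le m\le d$, fix a smooth probability density $\beta$ supported in $[-1,1]^m$, and let

$$\Theta_m=t^{-m/2}\sum_{j\in\mathbb Z^m}\beta(j/\sqrt t)\,\delta_{j/\sqrt t},$$

where $\delta_x$ is the point mass at $x$. This measure has $O(t^{m/2})$ atoms, and its mass tends to 1. We claim that for some $L\ge1$ depending only on $d$, every real polynomial $g$ on $\mathbb R^m$ of degree at most $t$ satisfies

$$\Big|\int F(\Delta)g\,d\Theta_m\Big|\le C\max_{[-L,L]^m}|g| . \tag{6}$$

To prove (6), assume that the maximum is 1. Bernstein's growth inequality states that a univariate polynomial of degree at most $t$, bounded by 1 on $[-1,1]$, is at most $(|w|+\sqrt{|w|^2+1})^t\le e^{t|w|}$ in modulus at $w\in\mathbb C$. Applied in each variable, it gives

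$$|g(w)|\le\exp\left(t\sqrt m\,\|w\|/L\right),\qquad w\in\mathbb C^m. \tag{7}$$

We first replace $g$ by a bounded function. With $I=[-L/2,L/2]^m$, define the entire cutoff

$$\kappa(w)=\Big(\frac t{8\pi}\Big)^{m/2}\int_I\exp\Big(-\frac t8\sum_l(w_l-v_l)^2\Big)dv .$$

The same integral over $\mathbb R^m$ equals 1. For real $x$ and $y$ we therefore have $0\le\kappa(x)\le1$ and

$$\kappa(x)\le Ce^{-t\operatorname{dist}(x,I)^2/16},\qquad |1-\kappa(x+iy)|\le Ce^{t\|y\|^2/8-t\operatorname{dist}(x,I^c)^2/16}. \tag{8}$$

Outside $[-L,L]^m$ we have $\operatorname{dist}(x,I)\ge\max_l|x_l|/2$. So (7) and (8) give $|g\kappa|\le C$ on $\mathbb R^m$ once $L^2\ge64m$.

Next let $x\in[-1,1]^m$, $u\in\mathbb R^m$ and $w=x+(1\pm i)u$. Then

$$\operatorname{dist}(x+u,I^c)^2\ge\tfrac12(L/2-1)^2-\|u\|^2 .$$

For large $L$, the right side of (7) is at most $e^{t(1+\|u\|^2)/16}$. Fixing $L$ large enough, we obtain

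$$|g(w)(1-\kappa(w))|\le Ce^{t\|u\|^2/4-t}. \tag{9}$$

For $|s|\le1$ and a standard normal vector $\xi$ in $\mathbb R^m$, put

$$U_sh(x)=E\,h\big(x+(1+i\operatorname{sgn}s)\sqrt{|s|/t}\;\xi\big).$$

On polynomials, $U_s=e^{is\Delta/t}$. On $g\kappa$ it acts as the Fourier multiplier $e^{-is\|\omega\|^2/t}$. Here Fubini's theorem applies, because the Fourier transform of $g\kappa$ is bounded by a polynomial times $e^{-2\|\omega\|^2/t}$, while the complex shift contributes at most $e^{\|\omega\|^2/(2t)}$ in expectation.

By (9) and $Ee^{\|\xi\|^2/4}<\infty$, we have $|U_sg-U_s(g\kappa)|\le Ce^{-t}$ on $[-1,1]^m$. Integrating against $it\varphi'(s)$ and using (5) gives

$$\int F(\Delta)g\,d\Theta_m=\int_{\mathbb R^m}g(x)\kappa(x)J(x)\,dx+O(te^{-t}),\qquad J(x)=t\sum_{j\in\mathbb Z^m}\beta(j/\sqrt t)\,\psi(\sqrt t\,x-j).$$

Here $\psi$ is the even Schwartz function with Fourier transform $-\|\omega\|^2\chi(\|\omega\|^2)$.

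This transform and its gradient vanish at every point of $2\pi\mathbb Z^m$, including the origin. These are conditions of the type used by Strang and Fix (1973). By Poisson summation, $\sum_jp(j)\psi(y-j)=0$ for every affine function $p$ and every $y$. Subtracting the first-order Taylor polynomial of $\beta$ at $x$, we find

$$|J(x)|\le C\sum_j\|\sqrt t\,x-j\|^2\,|\psi(\sqrt t\,x-j)|\le C .$$

Outside $[-2,2]^m$, the decay of $\psi$ gives

$$|J(x)|\le Ct^{1+m/2}(\sqrt t\,\|x\|)^{-m-2}=C\|x\|^{-m-2}.$$

So $\int|J|\le C$, and (6) follows.

By (6) and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_m$ on $[-L,L]^m$ with $\|\mu_m\|_{\rm TV}\le C$ and

$$\int g\,d\mu_m=\int F(\Delta)g\,d\Theta_m\qquad\text{whenever }\deg g\le t .$$

Applying Carathéodory's theorem to its positive and negative parts, we may assume that $\mu_m$ has $O(t^m)$ atoms.

Now put $m_1=\lceil d/2\rceil$, $m_2=\lfloor d/2\rfloor$ and

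$$\nu=\mu_{m_1}\otimes\Theta_{m_2}+\Theta_{m_1}\otimes\mu_{m_2}.$$

Then $\|\nu\|_{\rm TV}\le C$, and $\nu$ has $O(t^{m_1+m_2/2})=O(t^{\gamma_d})$ atoms. For every polynomial $h$ on $\mathbb R^d$ of degree at most $t$,

$$\int h\,d\nu=\int\big(F(\Delta_1)+F(\Delta_2)\big)h\;d(\Theta_{m_1}\otimes\Theta_{m_2}).$$

If $h$ is harmonic, then $\Delta_1^lh=(-\Delta_2)^lh$ for all $l$. As $F$ is odd, $\int h\,d\nu=0$. In particular, the positive and negative parts of $\nu$ have a common mass $M\le C$.

For $h(z)=\|z\|^2$ the integrand on the right equals $2d$, so $\int\|z\|^2d\nu\to2d$. The images of $\nu^+/M$ and $\nu^-/M$ under $z\mapsto z/(L\sqrt d)$ are the required measures. □

*Proof of Theorem 5.* Sufficiency follows from Theorem 2. Since $\mathcal G_k^=\subset\mathcal G_k$, Theorem 3 shows that $k_n=o((\log n)^{d-1})$ is necessary.

Suppose that $k_n/(\log n)^{\gamma_d}$ is bounded away from zero along a subsequence. Apply Theorem 4 with $t=\lfloor\eta\log n\rfloor$, where $\eta>0$ is so small that the measures have at most $k_n$ atoms. Shrink both by the factor $r=\min\{\bar\rho,e^{-1/\eta}\}$. Their harmonic moments still agree up to degree $t$, so (2) gives $\sqrt n\|f_G-f_H\|_2\to0$.

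The function $\|z\|^2$ is 2-Lipschitz on the unit ball, so the shrunken measures satisfy $W_1(G,H)\ge cr/2$. Apply (3). □

*Proof of Theorem 6.* In this proof and the next, multiplicative constants may also depend on $G_0$. The symbol $\lambda_n$ stands for a constant times a power of $\log n$. It may change from line to line, but its exponent depends only on $d$.

Write $G_0=\sum_jw_j\delta_{z_j}$ and $f_0=f_{G_0}$. Take $t=\lceil3\log n/\log(1/\bar\rho)\rceil$, so that the right side of (2) is $O(n^{-2})$ for differences of probability measures. Let $V$ be the space of functions in the range of $\Pi_t$ that have mean zero, and let $D=\dim V$. We give $V$ the inner product $\langle u,v\rangle=\int uv/f_0\,d\upsilon_d$. Its norm $|\cdot|$ is equivalent to $\|\cdot\|_2$, uniformly in $n$. Put

$$s_G=\sqrt n\,\Pi_t(f_G-f_0),\qquad S_k=\{s_G:G\in\mathcal G_k\},$$

$$\Psi_k(y)=\max_{s\in S_k}\big(2\langle y,s\rangle-|s|^2\big)=|y|^2-\operatorname{dist}(y,S_k)^2 .$$

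The set $S_k$ is compact and contains 0, so the maximum is attained with $|s|\le2|y|$. Define $\xi_i\in V$ by $\langle\xi_i,u\rangle=u(X_i)/f_0(X_i)$, and let $Y=n^{-1/2}\sum_i\xi_i$. We have $|\xi_i|\le C\sqrt D$. Under $G_0$, the $\xi_i$ have mean zero and identity covariance.

*Step 1: a quadratic expansion, uniform in $k$.* Let $A_n$ be the event that $|Y|\le D$ and that $n^{-1}\sum_i\xi_i\otimes\xi_i$ is within $n^{-2/5}$ of the identity in operator norm. Second moment bounds give $P_{G_0}(A_n)\to1$.

The numbers $r_i=f_G(X_i)/f_0(X_i)-1$ lie in a fixed compact subset of $(-1,\infty)$. On $A_n$, uniformly over $G\in\mathcal G_\infty$,

$$\sum_ir_i=\langle Y,s_G\rangle+O(1/n),\qquad\sum_ir_i^2=|s_G|^2\big(1+O(n^{-2/5})\big)+O(1/n).$$

Since $\log(1+r_i)\le r_i-cr_i^2$, the inequality $\ell_n(G)\ge\ell_n(G_0)$ forces $|s_G|\le CD$, where we take $C\ge2$. For $|s_G|\le CD$ we have $\max_i|r_i|\le\lambda_n/\sqrt n$, and Taylor's formula gives

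$$2\big(\ell_n(G)-\ell_n(G_0)\big)=2\langle Y,s_G\rangle-|s_G|^2+O(n^{-1/3}). \tag{10}$$

Consequently $\Lambda_n(k)=\Psi_k(Y)-\Psi_{k_0}(Y)+O(n^{-1/3})$ on $A_n$, simultaneously for all $k$.

*Step 2: the null model.* At finitely many distinct points $z_j$, the functions $f(\cdot|z_j)$ and their first parameter derivatives are linearly independent. Indeed, by (1), a relation with coefficients $a_j\in\mathbb R$ and $b_j\in\mathbb R^d$ implies

$$\sum_j\big(a_jh(z_j)+b_j'\nabla h(z_j)\big)=0$$

for all harmonic polynomials $h$. Take $h$ to be a polynomial in $\zeta$, with $\zeta$ as in the proof of Theorem 1. If the $\zeta(z_j)$ are distinct, Hermite interpolation gives $a_j=0$ and $\zeta(b_j)=0$. Such $\zeta$ are dense, so $b_j=0$.

Let $T\subset V$ consist of the functions

$$h=\Pi_t\sum_j\big(a_jf(\cdot|z_j)+b_j'\nabla_zf(\cdot|z_j)\big),\qquad\sum_ja_j=0 . \tag{11}$$

For large $n$, the coefficients of $h$ are $O(|h|)$ by linear independence.

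If $H\in\mathcal G_{k_0}$ and $|s_H|\le\lambda_n$, then $W_1(H,G_0)\to0$ by Theorem 1. So $H$ has exactly one atom near each $z_j$, with weight near $w_j$. By Taylor's formula and linear independence, its parameters are within $C|s_H|/\sqrt n$ of those of $G_0$. Hence $\operatorname{dist}(s_H,T)\le C|s_H|^2/\sqrt n$. Conversely, $\operatorname{dist}(h,S_{k_0})\le C|h|^2/\sqrt n$ for $h\in T$ with $|h|\le\lambda_n$.

Decompose $Y=Y^T+Y^\perp$ along $T$ and its orthogonal complement. On $A_n$ we obtain

$$\Lambda_n(k)=|Y^\perp|^2-\operatorname{dist}(Y,S_k)^2+O(n^{-1/3}). \tag{12}$$

Moreover, (10) gives $|s_{\hat G_0}|\le2|Y^T|+1$ on $A_n$ for large $n$. As $\dim T$ is fixed, $|s_{\hat G_0}|=O_P(1)$.

*Step 3: shifting the alternative.* Let $G\in\mathcal G_k$ with $|s_G|\le2D$, and let $h$ be as in (11) with $|h|\le D$. We show that

$$\operatorname{dist}(s_G+h,S_l)\le\varepsilon_n,\qquad\text{where }D^2\varepsilon_n\to0 . \tag{13}$$

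This will hold with $l=k+k_0$ in general, and with $l=k$ in the three cases of the theorem.

For the general statement, let $H$ have weights $w_j+n^{-1/4}a_j$ at the points $z_j+n^{-1/4}b_j/w_j$. For large $n$ it belongs to $\mathcal G_{k_0}$. The measure $\tilde G=(1-n^{-1/4})G+n^{-1/4}H$ lies in $\mathcal G_{k+k_0}$, and Taylor's formula gives $s_{\tilde G}=s_G+h+O(\lambda_nn^{-1/4})$.

In case 3 we choose the constant so that $k\ge D_t$. Then $S_k=S_\infty$ by Carathéodory's theorem, and the general statement suffices.

In case 2, Theorem 1 gives $W_1(G,G_0)\le\lambda_nn^{-1/(4k)}$. Using fixed cutoffs, choose smooth functions $a(z)$ and $b(z)$, supported in the interior of $B$, that equal $a_j/w_j$ and $b_j/w_j$ near $z_j$. They and their first derivatives are $O(D)$. The mean $\bar a=\int a\,dG$ is $O(D\,W_1(G,G_0))$, because $\int a\,dG_0=0$.

Reweight $G$ by $1+(a-\bar a)/\sqrt n$, and then move each atom $z$ to $z+b(z)/\sqrt n$. The resulting $\tilde G\in\mathcal G_k$ satisfies

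$$s_{\tilde G}-s_G=\Pi_t\int\big((a(z)-\bar a)f(\cdot|z)+b(z)'\nabla_zf(\cdot|z)\big)\,dG(z)+O(\lambda_n/\sqrt n).$$

The integrand is $O(D)$-Lipschitz in $z$, so the right side is $h+O(\lambda_nn^{-1/(4k)})$. Since $n^{-1/(4k)}\le(\log n)^{-1/(4c)}$, a small enough $c$ gives (13).

In case 1, $h$ is determined by $b_1$, which we may assume to be nonzero. Put

$$z^*=z_1+(\bar\rho-\|z_1\|)\frac{b_1}{\|b_1\|},\qquad\eta=\frac{\|b_1\|}{\sqrt n\,(\bar\rho-\|z_1\|)},\qquad\tau(z)=(1-\eta)z+\eta z^* .$$

For large $n$, the map $\tau$ sends $B$ and the unit ball into themselves, and $\tau(z_1)=z_1+b_1/\sqrt n$.

Let $g$ be a harmonic polynomial of degree at most $t$ with $\|g\|_2=1$. Then $g\circ\tau-g$ is also harmonic of degree at most $t$. Markov's inequality for polynomials, applied on segments ending at $z^*$, bounds it by $2\eta t^2\sqrt{D_t}$ on the unit ball. By (1),

$$\Big|\int(g\circ\tau-g)\,d(G-G_0)\Big|\le2\eta t^2\sqrt{D_t}\;\|\Pi_t(f_G-f_0)\|_2\le\lambda_n/n .$$

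Taking the supremum over $g$, we see that the image measures under $\tau$ satisfy $s_{\tau G}-s_{\tau G_0}=s_G+O(\lambda_n/\sqrt n)$. Also $s_{\tau G_0}=h+O(\lambda_n/\sqrt n)$. This completes the proof of (13).

Apply (13) with $h=\pm Y^T$ to the points nearest to $Y$ and to $Y^\perp$, and use (12). There is then a deterministic sequence $e_n$ with $De_n\to0$ such that, on $A_n$,

$$|\Lambda_n(k)-\Psi_k(Y^\perp)|\le e_n \tag{14}$$

in cases 1–3. For arbitrary $k$ we obtain instead

$$\Lambda_n(k)-e_n\le\Psi_{k+k_0}(Y^\perp)\le\Lambda_n(k+2k_0)+e_n . \tag{15}$$

*Step 4: a common approximating law.* Fix $M$, and let the sample come from any $H\in\mathcal G_{k_0}$ with $|s_H|\le M$. We keep the definitions of $Y$ and $A_n$. All bounds in this step are uniform in such $H$.

By Step 2, $\|f_H-f_0\|_\infty=O(n^{-1/2})$. The likelihood ratio of the sample therefore has bounded second moment under $G_0$, and $P_H(A_n)\to1$. The mean of $Y$ is $s_H+O(n^{-3/2})$. So $Y^\perp$ has mean $O(n^{-1/2})$, and its covariance is within $O(n^{-1/2})$ of the identity.

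We use the theorem of Bentkus (2003). For a normalized sum of $n$ i.i.d. centered vectors $\xi$ with identity covariance in dimension $D$, it bounds the error of the normal approximation by $CD^{1/4}E|\xi|^3/\sqrt n$, uniformly over convex sets. Removing the small mean and the covariance perturbation changes the normal law by at most $\lambda_n/\sqrt n$ in total variation. With $Z$ standard normal on $T^\perp$, this gives

$$\sup_{K\text{ convex}}\big|P_H(Y^\perp\in K)-P(Z\in K)\big|\le\lambda_n/\sqrt n . \tag{16}$$

Put $\Phi_k(x)=P(\Psi_k(Z)\le x)$. The function $\Psi_k$ is convex and $\Psi_k(0)=0$. Thus its sublevel sets are convex, and $\{\Psi_k\le ax\}\subset a\{\Psi_k\le x\}$ for $a\ge1$. A change of variables in the normal integral yields

$$\Phi_k(ax)\le a^D\Phi_k(x),\qquad a\ge1,\quad x>0 . \tag{17}$$

In particular, $\Phi_k$ is continuous on $(0,\infty)$. In cases 1–3, combining (14), (16) and (17) gives, for every fixed $x_0>0$,

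$$\sup_{|s_H|\le M}\ \sup_{x\ge x_0}\big|P_H(\Lambda_n(k)\le x)-\Phi_k(x)\big|\to0 . \tag{18}$$

*Step 5: the level.* Fix $z_*\in B$ distinct from the $z_j$, and let $v=\Pi_t(f(\cdot|z_*)-f_0)$. By Step 2, the distance from $v$ to $T$ is bounded below, and $|v|$ is bounded above. Since $k>k_0$, we have $av\in S_k$ for $0\le a\le\sqrt n$. Hence, for large $n$ and $|Z|\le D$,

$$\Psi_k(Z)\ge\max\{\langle Z,v\rangle,0\}^2/|v|^2 .$$

It follows that $\Phi_k(x_0)\le\frac12+C\sqrt{x_0}+o(1)$.

Take $0<\eta<\min\{\alpha,\frac12-\alpha\}$, and then $x_0$ small. For large $n$ there are $x_\pm\ge x_0$ with $\Phi_k(x_\pm)=1-\alpha\pm\eta$. By (18) and $|s_{\hat G_0}|=O_P(1)$, the bootstrap quantile lies in $[x_-,x_+]$ with probability tending to one. By (18) with $H=G_0$, the rejection probability is then within $\eta+o(1)$ of $\alpha$. Let $\eta\to0$.

For the modified test, define $x_-$ from $\Phi_{k+k_0}$ instead, and use (16) and (17) as before. The right inequality in (15) shows that $q\ge x_-$ with probability tending to one. The left one gives $P_{G_0}(\Lambda_n(k)>x_-)\le\alpha+\eta+o(1)$. □

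*Proof of Theorem 7.* Keep the preceding notation. For $0<\eta<1$ put

$$t_\pm=\left\lfloor\frac{(1\pm\eta)\log n}{2\log(1/\bar\rho)}\right\rfloor .$$

Let $V_\pm\subset V$ be the subspaces of degree at most $t_\pm$, and let $Y_\pm$ be the projections of $Y$ onto them. By (2), every point of $S_\infty$ is within $\lambda_nn^{-\eta/2}$ of $V_+$.

Conversely, take $v\in V_-$ with $|v|\le D$, and write $v=\sum_{j=1}^{t_-}v_j$ in spherical harmonics. The direction density of $G_0^{(\bar\rho)}$ is bounded away from zero. Add to it $n^{-1/2}\sum_j\bar\rho^{-j}v_j$, which has mean zero and is bounded by $\lambda_nn^{-\eta/2}$. For large $n$ this defines a probability measure $G$ on the sphere of radius $\bar\rho$. By (1), $f_G=f_0+v/\sqrt n$, so $v\in S_\infty$.

Thus, on $A_n$,

$$|Y_-|^2\le\Psi_\infty(Y)\le|Y_+|^2+o(1).$$

By the theorem of Bentkus, $|Y_\pm|^2/D_{t_\pm}\to1$ in probability. Also $D_{t_\pm}\sim(1\pm\eta)^{d-1}N_n$, and (12) gives $\Lambda_n(\infty)=\Psi_\infty(Y)+O_P(1)$. Letting $\eta\to0$ proves part 1.

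By the gradient characterization of the maximizer (Lindsay, 1983), the function

$$z\mapsto\frac1n\sum_{i=1}^n\frac{f(X_i|z)}{f_{\hat G}(X_i)}$$

is at most 1 on $B$ and equals 1 on the support of $\hat G$. It is harmonic in the open unit ball. It is not constant, since it is unbounded near $X_1$. The maximum principle therefore places the support on $\{\|z\|=\bar\rho\}$.

On the probability measures on this sphere, $G\mapsto f_G$ is a continuous injection of a compact space, so its inverse is continuous. Step 1 gives $\|f_{\hat G}-f_0\|_2\le\lambda_n/\sqrt n$ on $A_n$, and $f_0$ is also the mixture density of $G_0^{(\bar\rho)}$. This proves part 2.

Finally, let $m=\lfloor t_-/2\rfloor$. If $\hat G$ had fewer than $D_m$ support points, Proposition 2 would give $\|f_{\hat G}-f_0\|_2\ge n^{-(1-\eta)/2}/\lambda_n$. This is impossible on $A_n$ for large $n$. Since $D_m\sim(1-\eta)^{d-1}2^{1-d}N_n$ and $\eta$ is arbitrary, part 3 follows. □
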